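# Noisy Optimization over Convex Symmetric Classes: The Local Minimax Rate of Every Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately a function can be minimized from $n$ noisy, adaptively chosen evaluations, and how the answer depends on the function. Wang, Balakrishnan and Singh determined this local minimax rate, up to logarithmic factors, for Hölder functions with regular level sets and for errors above $n^{-1/2}$. We determine it for every convex symmetric function class, with no condition on level sets. The rate at $f_0$ is the second difference $2\min f_0-\min(f_0+g)-\min(f_0-g)$, maximized over the perturbations $g$ that a design cannot detect and minimized over designs. A single algorithm attains it without knowing $f_0$. The bounds are non-asymptotic. At high confidence they differ only by constant factors in the error, the sample size and the radius of the class. For Hölder classes of any order, including spatially varying order, we reduce the rate to one explicit integral, which also covers rates faster than $n^{-1/2}$. For additive functions of many variables we show that the local rate is, up to logarithms, the sum of the local rates of the components.

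## 1 Introduction

An analyst wants to minimize an unknown continuous function $f$ on a compact set $\mathcal X$. She chooses points $x_1,\dots,x_n$, each in the light of the earlier responses, and observes
$$Y_t=f(x_t)+\xi_t,\qquad \xi_t\overset{\text{i.i.d.}}{\sim}N(0,1).\tag{1}$$
She then reports a point $\hat x_n$. Her error is $\Delta_f(\hat x_n)$, where $\Delta_f(x):=f(x)-f^*$ and $f^*:=\min_{\mathcal X}f$.

Over a Hölder class of order $\alpha$ on $[0,1]^d$, the worst-case error is about $n^{-\alpha/(2\alpha+d)}$, which is also the error of reconstructing all of $f$. Wang, Balakrishnan and Singh [1] asked when optimization is easier than this. They studied the minimax error in a small neighborhood of a reference function $f_0$. If the level sets $L_{f_0}(r):=\{\Delta_{f_0}\le r\}$ are regular and have volume of order $r^\beta$, with $\beta\le d/\alpha$, they obtained the rate $n^{-\alpha/(2\alpha+d-\alpha\beta)}$ up to logarithms.

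That answer is partial in three ways. Regularity excludes thin level sets, such as narrow valleys. The upper bound stops at $n^{-1/2}$, although smooth strongly convex functions can be minimized faster [2]. Finally, the theory is tied to one function class, and [1] leaves spatially varying smoothness and additive structure as open problems.

We remove all three restrictions. Let the class be a ball of an arbitrary seminorm $\|\cdot\|$, and let $w$ range over probability measures on $\mathcal X$. Define
$$\varepsilon_m(f;M):=\inf_w\ \sup\Big\{2f^*-(f+g)^*-(f-g)^*\ :\ \|g\|\le M,\ \ m\!\int g^2\,dw\le1\Big\}.\tag{2}$$
Our contributions are the following.

1. We give one algorithm whose error at every $f$ is, with probability $1-\delta$, at most a constant times (2) with $m\asymp n/\log(|G|/\delta)$. Here $G$ is a finite grid of candidate points (Theorem 1).

2. We show that no algorithm, even one that knows $f_0$, improves on (2) near $f_0$ with $m\asymp n/\log(1/\delta)$ (Theorem 2). For $\delta\le1/|G|$ no logarithmic gap remains. For constant $\delta$ the factor $\log|G|$ cannot be removed in general. Both theorems also hold for passive queries.

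3. We evaluate (2) for Hölder classes, with constant or varying exponent and level sets of any shape (Theorem 3). The rates of [1] and [2] are special cases of one integral. Volume does not determine the rate. For $\alpha=4$ and $d=2$, the functions $x_1^2$ and $x_1^4+x_2^4$ have the same volume growth, but their rate exponents are $4/9$ and $1/2$.

4. For sums of $J$ functions of separate variables we prove a direct-sum theorem. Up to logarithms, each component can be optimized as if it had the whole budget to itself (Theorem 4).

### 1.1 Related Work

*Moduli of continuity.* Donoho and Liu [3] and Donoho [4] showed that a first-order modulus governs the estimation of a linear functional over a convex class, and that affine estimators attain it. Lemma 1 is a version of their duality. Local moduli for convex objectives appear in [5, 6]. The closest relative of (2) is due to Yang and Yuan [7]. They show that a symmetric second difference of the support function gives the local minimax regret of finite-dimensional linear stochastic optimization. There every sample reveals the whole parameter vector up to noise, so no design has to be chosen. Here the main difficulty is that the best design depends on the unknown $f$.

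*Pure exploration.* The change-of-measure argument in our lower bound is standard in best-arm identification [8, 9]. Designs for pairwise differences were developed for linear bandits by Soare et al. [10] and Fiez et al. [11]. Camilleri et al. [12] extended the upper bounds to kernels, and we follow them in sampling from a design and aggregating robustly. The elimination methods of [1, 11, 12] use one stage for each dyadic accuracy level, and their guarantees pay a logarithmic factor for this. Our algorithm has no accuracy levels. For kernel classes, [13] gives instance-dependent bounds on cumulative regret and [14] gives general worst-case lower bounds. Complexity measures for general interactive problems are developed in [15, 16], with upper bounds that also involve the cost of estimating the model.

*Particular classes.* For Lipschitz functions, integral formulas for the cost of certified optimization are due to Bachoc et al. [17] without noise, and to de Montbrun and Gerchinovitz [18] and Zhao [19] with noise. At $\alpha=1$ our integral reduces to the one in [18, 19]. Minsker [20] studied active optimization of Hölder functions under a margin condition. Akhavan and Tsybakov [21] treat additive functions under strong convexity or a Polyak–Łojasiewicz condition.

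## 2 Background and Notation

Throughout, $\mathcal X$ is a compact metric space, possibly finite, and $V$ is a linear space of continuous functions on $\mathcal X$ with a seminorm $\|\cdot\|$. We write $\mathcal F(M):=\{g\in V:\|g\|\le M\}$. Up to its boundary, every convex symmetric class has this form. Examples are Hölder, Sobolev, Besov and kernel balls, classes of mixed smoothness, and linear models, as well as their sums and intersections.

A *design* is a Borel probability measure $w$ on $\mathcal X$. We put $\|g\|_w^2:=\int g^2dw$ and $\operatorname{osc}(g):=\sup g-\inf g$. The symbols $\lesssim$ and $\asymp$ hide constant factors only.

### 2.1 Passive and Active Query Models

**Definition 1 (passive queries).** The points $x_t$ are i.i.d. from a known design $w_0$. The set of available designs is $\mathcal W=\{w_0\}$.

**Definition 2 (active queries).** Each $x_t$ is a measurable function of the past and of an independent random seed. The set $\mathcal W$ consists of all designs.

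In both models $\hat x_n$ may be randomized, and $\mathcal W$ is convex and weakly compact. From now on the infimum in (2) is over $\mathcal W$.

### 2.2 Local Minimax Rates

The second difference in (2) can be written as
$$D_f(g):=2f^*-(f+g)^*-(f-g)^*=\max_{x,y\in\mathcal X}\big[g(x)-g(y)-\Delta_f(x)-\Delta_f(y)\big].\tag{3}$$
Thus $\varepsilon_m(f;M)$ is nonnegative, nonincreasing in $m$ and nondecreasing in $M$.

The neighborhood of radius $r$ of a reference function $f_0$ is
$$\mathcal N(f_0,r):=\Big\{f_0+g:\ |g(x)-g(y)|\le r+\tfrac12\Delta_{f_0}(x)+\tfrac12\Delta_{f_0}(y)\ \text{ for all }x,y\Big\}.$$
Equivalently, $D_{f_0}(2g)\le2r$. Every $f\in\mathcal N(f_0,r)$ satisfies $\frac12\Delta_{f_0}-r\le\Delta_f\le\frac32\Delta_{f_0}+r$, so the level sets of $f$ and $f_0$ are comparable above height $r$. By (3), such an $f$ has $D_f(g)\le\frac12D_{f_0}(2g)+2r$ for all $g$. Hence
$$\varepsilon_m(f;M)\le\tfrac12\varepsilon_{m/4}(f_0;2M)+2r\qquad\text{for } f\in\mathcal N(f_0,r).\tag{4}$$

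As in [1], the radius is taken to be the rate itself. Upper bounds are for one algorithm that does not know $f_0$, while lower bounds allow the algorithm to know it.

Our neighborhood contains the sup-norm ball of radius $r/2$, which is the type of neighborhood used in [1]. Some enlargement is needed for fast rates. If $f_0(x)=|x-x^*|^2$ and $\alpha>2$, a Hölder perturbation of sup-norm $r$ has gradient $O(r^{1-1/\alpha})$. The point $x^*$ then has error $O(r^{2-2/\alpha})=o(r)$ without any queries.

## 3 Main Results

### 3.1 Assumptions

Fix $M>0$. Both assumptions concern the class, and neither concerns the shape of $f_0$.

**(A1)** $\operatorname{osc}(g)\le B$ for all $g\in\mathcal F(M)$.

**(A2)** There are a finite set $G\subseteq\mathcal X$, a measurable map $\pi:\mathcal X\to G$ and $\eta\ge0$ such that $|g(x)-g(\pi(x))|\le\eta$ for all $x\in\mathcal X$ and $g\in\mathcal F(M)$.

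For finite $\mathcal X$, take $G=\mathcal X$ and $\eta=0$. For a class on $[0,1]^d$ with a common Hölder modulus of continuity, one can have $\eta=n^{-a}$ and $\log|G|=O(\log n)$ for any fixed $a$.

### 3.2 Upper Bound

**Theorem 1.** *There is a universal constant $c\in(0,1)$ such that the following holds in both query models. Assume (A1) and (A2), let $\delta\in(0,1/4)$, and suppose that*
$$m:=\frac{c\,n}{(1+B^2)\log(2|G|/\delta)}\ge1 .$$
*The algorithm of Section 4 makes at most $n$ queries. For every $f\in\mathcal F(M)$, with probability at least $1-\delta$,*
$$\Delta_f(\hat x_n)\le4\,\varepsilon_m(f;100M)+9\eta.\tag{5}$$
*Consequently, with $\varepsilon_n^{\mathsf U}(f_0):=\varepsilon_{m/4}(f_0;200M)$,*
$$\sup_{f_0\in\mathcal F(M)}\ \sup_{f\in\mathcal F(M)\cap\mathcal N(f_0,\varepsilon_n^{\mathsf U}(f_0))}\ \Pr_f\big[\Delta_f(\hat x_n)>10\,\varepsilon_n^{\mathsf U}(f_0)+9\eta\big]\le\delta.\tag{6}$$

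**Remark 1.** By (3), $D_f(g)\le\operatorname{osc}(g)=D_0(g)$. So in every class the zero function has the largest rate. That rate is the modulus for reconstructing a function in sup-norm, up to an additive constant, from the best fixed design. The two gap terms in (3) measure how much easier optimization is than reconstruction.

### 3.3 Lower Bounds

**Theorem 2.** *In the setting of Theorem 1, let $m':=n/\log(1/(4\delta))$ and $\varepsilon_n^{\mathsf L}(f_0):=\varepsilon_{2m'}(f_0;M/2)$. For every $f_0\in\mathcal F(M/2)$,*
$$\inf_{\hat x_n}\ \sup_{f\in\mathcal F(M)\cap\mathcal N(f_0,\varepsilon_n^{\mathsf U}(f_0))}\ \Pr_f\big[\Delta_f(\hat x_n)\ge\tfrac13\varepsilon_n^{\mathsf L}(f_0)\big]\ge\delta .$$
*The infimum is over all algorithms with $n$ queries, including those that know $f_0$.*

**Remark 2.** If $B=O(1)$ and $\delta\le\min(1/|G|,1/16)$, then $m\asymp m'$. The two rates are then the same modulus, evaluated at arguments that differ by constant factors. For Hölder classes, Theorem 3 shows that the factor in the radius can be absorbed into the sample size.

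**Remark 3.** At constant confidence the factor $\log|G|$ in Theorem 1 is necessary. Let $\mathcal X=G=\{-1,1\}^d$, and take the functions $g(x)=\langle v,x\rangle$ with $\|g\|=\|v\|_1$ and $M=1$. The uniform design gives $\varepsilon_m\le2\sqrt{d/m}$ for every function and every radius.

Now let $n\ge d^2$ and draw $v$ uniformly from $\{\pm1/(2\sqrt n)\}^d$. Changing one sign gives a Kullback–Leibler divergence of $1/2$. By Pinsker's inequality, each coordinate of $\hat x_n$ is wrong with probability at least $1/4$. So the error is at least $d/(8\sqrt n)$ with probability at least $1/8$. For $\delta<1/8$, a bound of the form (5) therefore requires $m\lesssim n/\log|G|$.

### 3.4 Hölder Classes

In this subsection and the next, queries are active. Let $\mathcal X=[0,1]^d$ with the Euclidean norm $|\cdot|$. Let $\alpha:\mathcal X\to(0,\infty)$ be Lipschitz, with either $\min\alpha>1$ (the *smooth case*) or $\max\alpha\le1$ (the *rough case*). This includes every constant exponent.

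Put $\kappa:=\lceil\max\alpha\rceil-1$. Let $\|g\|$ be the least $M$ such that $\operatorname{osc}(g)\le M$ and every $x$ admits a polynomial $P_x$ of degree at most $\kappa$ with
$$|g(z)-P_x(z)|\le M|z-x|^{\alpha(x)}\qquad\text{for all }z\in\mathcal X.\tag{7}$$
Then (A1) holds with $B=M$. The polynomials $P_x-g(x)$ are uniformly bounded on $\mathcal X$, hence uniformly Lipschitz. So (A2) holds with $|G|$ polynomial in $1/\eta$.

Fix any minimizer $x^*$ of $f$ and an accuracy $\epsilon\in(0,1]$. Set
$$\psi_x(h):=\begin{cases}h^{\alpha(x)}\min\{1,|x-x^*|/h\}&\text{in the smooth case},\\ h^{\alpha(x)}&\text{in the rough case}.\end{cases}$$
This is the precision with which bandwidth $h$ compares $f(x)$ with $f(x^*)$. Define
$$h_x:=\max\{h\in(0,1]:\psi_x(h)\le\Delta_f(x)+\epsilon\},\qquad \mathfrak h(z):=\inf_{x\in\mathcal X}\big(h_x+|z-x|\big),$$
$$H_f(\epsilon):=\int_{\mathcal X}\mathfrak h(z)^{-2\alpha(z)-d}\,dz .$$

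**Theorem 3.** *There are constants $c_0=c_0(\alpha,d)>0$ and $C=C(\alpha,d,M)$ with the following property. Let $f$ be continuous, and in the rough case let $\|f\|\le c_0M$. Then for all $m\ge1$ and $\epsilon\in(0,1]$,*
$$m\ge CH_f(\epsilon)\ \Longrightarrow\ \varepsilon_m(f;M)\le2\epsilon,\qquad\qquad m<H_f(\epsilon)/C\ \Longrightarrow\ \varepsilon_m(f;M)\ge\epsilon .$$

Take $\delta=1/n$ and $\eta=n^{-a}$. By Theorems 1–3, apart from the grid error $\eta$, the local minimax rate at $f_0$ is the accuracy at which
$$H_{f_0}(\epsilon)\asymp n/\log n .$$
The next proposition evaluates the integral. Write $N(S,h)$ for the number of balls of radius $h$ needed to cover $S$.

**Proposition 1.** *Let $\alpha$ be constant.*

*(a) For every continuous $f$, $\ H_f(\epsilon)\lesssim1+\sum_{r}r^{-2}N(L_f(r),r^{1/\alpha})$, where the sum is over $r=2^i\epsilon\le1$ with $i\ge0$.*

*(b) Suppose that $\Delta_f(x)\asymp\sum_j|x_j-x_j^*|^{p_j}$, where $p_j=\infty$ means that the term is absent. Put $p:=\max_jp_j$. Then*
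$$H_f(\epsilon)\asymp\begin{cases}\epsilon^{-2-\sum_j(1/\alpha-1/p_j)_+}&\text{if }p\ge\alpha,\\[2pt] \epsilon^{-\frac{2\alpha(p-1)}{p(\alpha-1)}}&\text{if }1<p<\alpha.\end{cases}$$

**Example 1.** If all $p_j$ equal $p\ge\alpha$, the rate is $(\log n/n)^{\alpha/(2\alpha+d-\alpha\beta)}$ with $\beta=d/p$. This is the rate of [1], now with the exact logarithmic factor at confidence $1-1/n$.

**Example 2.** Suppose that $\alpha\ge2$, and that $f_0$ is flat in $d_0\ge1$ directions and quadratic in the others. The rate is $(\log n/n)^{\alpha/(2\alpha+d_0)}$, whatever the ambient dimension.

**Example 3.** Quadratic growth around a unique minimizer gives $(\log n/n)^{(\alpha-1)/\alpha}$ for $\alpha\ge2$. This is the exponent of Polyak and Tsybakov [2]. Here it is attained over the whole Hölder class, by an algorithm that is not told about the growth.

### 3.5 Additive Functions

Let $f(x)=\sum_{j=1}^Jf_j(x_j)$ on $\mathcal X^J$, where each $f_j$ lies in an arbitrary class $\mathcal F(M)$. A query returns one noisy value of the sum. Applying Theorem 1 on the product grid would cost a factor $J$ in the sample size. The next theorem avoids this loss.

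**Theorem 4.** *Assume (A1) and (A2), and assume that constant functions belong to $V$ and have seminorm zero.*

*(a) Let $\delta\in(0,1/4)$ and $m\ge1$, and suppose that $J\,\varepsilon_m(0;100M)^2\le1$ and $J\eta^2\le1/32$. Put $K:=\lceil\log_2(2+JB^2)\rceil$. There is an algorithm with at most $CmK\log(2|G|JK/\delta)$ queries, $C$ universal, such that for all $f_1,\dots,f_J\in\mathcal F(M)$, with probability at least $1-\delta$,*
$$\Delta_f(\hat x)\le4\sum_{j}\varepsilon_m(f_j;100M)+9J\eta .$$

*(b) Let $f_{0,j}\in\mathcal F(M/2)$ and $r_j>\frac12\varepsilon_{n/4}(f_{0,j};M)$. Every algorithm with $n$ queries satisfies*
$$\sup_{f_j\in\mathcal F(M)\cap\mathcal N(f_{0,j},r_j),\ j\le J}\ \mathbb E_f\,\Delta_f(\hat x_n)\ge\frac1{60}\sum_j\varepsilon_{2n}(f_{0,j};M/2).$$

By (4), part (a) also gives a uniform bound over the neighborhoods in part (b).

**Example 4.** For univariate Hölder components with $\alpha\ge2$, part (a) allows $J$ up to order $m^{2\alpha/(2\alpha+1)}$. Suppose that $J_0$ reference components are constant and that the others grow quadratically around a unique minimizer, with uniform constants. Up to logarithms, the local rate is
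$$J_0\,n^{-\alpha/(2\alpha+1)}+(J-J_0)\,n^{-(\alpha-1)/\alpha}.$$

## 4 Our Algorithm

The algorithm keeps a probability vector on $G$ and repeatedly compares all pairs of grid points. A point gains weight if it wins as many comparisons as a true minimizer would have to win. The algorithm never estimates a level set or the attainable accuracy.

By deleting duplicates, we may assume that $V$ separates the points of $G$.

### 4.1 Estimating Differences

For a design $w$, put
$$Q_w(g):=\frac{\|g\|^2}{(100M)^2}+m\|g\|_w^2,\qquad \rho_w(x,y):=\sup\{g(x)-g(y):\ g\in V,\ Q_w(g)\le1\}.$$
By (A1), $\rho_w$ is a finite metric on $G$. For $x\ne y$, homogeneity gives
$$I_w(x,y):=\rho_w(x,y)^{-2}=\inf\{Q_w(g):\ g(x)-g(y)=1\}.$$
As an infimum of continuous affine functions of $w$, the quantity $I_w(x,y)$ is concave and upper semicontinuous on $\mathcal W$.

A *batch* with design $w$ consists of $2k$ independent queries drawn from $w$, where $k:=\lceil8\cdot10^6(1+B^2)m\rceil$.

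**Lemma 1.** *From one batch one can compute estimates $\hat\theta(x,y)=-\hat\theta(y,x)$ such that, for every $f\in\mathcal F(M)$ and $x,y\in G$,*
$$\Pr\big[\,|\hat\theta(x,y)-(f(x)-f(y))|>\rho_w(x,y)/48\,\big]\le1/400.\tag{8}$$

We call an estimate *accurate* if the event in (8) does not occur.

### 4.2 Fair Designs and Quotas

For a probability vector $p$ on $G$, choose
$$w_p\in\arg\max_{w\in\mathcal W}\ \sum_{x\ne y}p(x)p(y)\log I_w(x,y).$$
The maximum is attained by semicontinuity. This is the proportionally fair allocation [22], with pairs of points as the users. Put
$$R^p_w(x,y):=\frac{I_w(x,y)}{I_{w_p}(x,y)}=\frac{\rho_{w_p}(x,y)^2}{\rho_w(x,y)^2}\quad(x\ne y),\qquad R_w^p(x,x):=1.$$
The next lemma is the usual optimality condition for proportional fairness. It says that, for most pairs, $w_p$ is nearly as good as any other design, including the unknown optimal one.

**Lemma 2.** *For every $w\in\mathcal W$, $\ \sum_{x,y}p(x)p(y)R_w^p(x,y)\le1$.*

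The *quota* of a point $x$ is
$$b_p(x):=\inf_{w\in\mathcal W}\ \sum_yp(y)\big(1-R_w^p(x,y)/144\big)_+\ \in[0,1].$$
Whatever the optimal design is, $w_p$ compares $x$ nearly as well as that design does with a set of opponents of mass at least $b_p(x)$. The design in the infimum may be tailored to $x$, so Lemma 2 alone does not show that quotas are large. The next lemma is the key step.

**Lemma 3.** *For every $p$, $\ \sum_xp(x)b_p(x)\ge1/12$.*

Both $w_p$ and $b_p(x)$ are defined by convex programs.

### 4.3 Reweighting and Selection

**Algorithm 1.** Let $T:=\lceil5400\log(2|G|/\delta)\rceil$, and let $p_1$ be uniform on $G$.

1. For $t=1,\dots,T$, run one batch with design $w_{p_t}$, and write $\rho_t:=\rho_{w_{p_t}}$. Set
$$S_t(x,y):=\mathbb 1\big[\hat\theta(x,y)<-\rho_t(x,y)/48\big]-\mathbb 1\big[\hat\theta(x,y)>\rho_t(x,y)/48\big],$$
$$\ell_t(x):=b_{p_t}(x)-\sum_yp_t(y)S_t(x,y),\qquad p_{t+1}(x)\propto p_t(x)\,e^{-\ell_t(x)/54}.$$

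2. Put $q:=T^{-1}\sum_{t\le T}p_t$. Run $T$ batches with design $w_q$, and let $\tilde\theta(x,y)$ be the median of their estimates. Put $U(x,y):=\tilde\theta(x,y)+\rho_{w_q}(x,y)/48$.

3. Output a point $\hat x_n\in G$ that minimizes the quantile
$$u(x):=\max_{A\subseteq G:\ q(A)\ge1/24}\ \min_{y\in A}U(x,y).$$

The algorithm makes $4kT$ queries. This is at most $n$ if the constant $c$ in Theorem 1 is small enough.

## 5 Proofs of Main Theorems

### 5.1 Proof of Lemma 1

Set $\hat\theta(x,x)=0$. For each unordered pair $x\ne y$ we fix one order, and define the estimate for the other order by antisymmetry. Write $\rho=\rho_w(x,y)$.

On $V\times L^2(w)$ consider the seminorm $\sigma(g,u):=\|g\|/(100M)+\sqrt m\,\|u\|_w$. On the diagonal, the linear functional $(g,g)\mapsto g(x)-g(y)$ is bounded by $\rho\,Q_w(g)^{1/2}\le\rho\,\sigma(g,g)$. By the Hahn–Banach theorem it extends to a linear functional $\Lambda$ with $|\Lambda|\le\rho\sigma$. Write $\Lambda(0,u)=\int au\,dw$. Since $\Lambda(g,0)=\Lambda(g,g)-\Lambda(0,g)$, we obtain
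$$\|a\|_w^2\le m\rho^2,\qquad\Big|g(x)-g(y)-\int ag\,dw\Big|\le\frac{\rho\,\|g\|}{100M}\quad\text{for all }g\in V.\tag{9}$$

Split the batch into $k$ pairs of observations $(X,Y)$, $(X',Y')$, and put $\bar a:=\int a\,dw$. Let $\hat\theta(x,y)$ be the average over these pairs of
$$a(X)(Y-Y')+\bar aY'=a(X)(Y-\mu)-(a(X)-\bar a)(Y'-\mu)+\bar a\mu,\qquad\mu:=\mathbb EY.\tag{10}$$
The mean of (10) is $\int af\,dw$, so the bias is at most $\rho/100$.

The first two terms on the right of (10) are uncorrelated, and $\mathbb E[(Y-\mu)^2\mid X]\le1+B^2$. Hence
$$\operatorname{Var}\hat\theta(x,y)\le2m\rho^2(1+B^2)/k\le\rho^2/(4\cdot10^6).$$
By Chebyshev's inequality, $\hat\theta(x,y)$ is within $\rho/100$ of its mean except with probability $1/400$. Since $2/100<1/48$, this proves (8). ∎

### 5.2 Proof of Theorem 1

Let $x^\circ$ minimize $f$ on $G$, and put $\Gamma(x):=f(x)-f(x^\circ)$. By (A2), $\Delta_f\le\Gamma+\eta$. Let $\gamma:=\varepsilon_m(f;100M)+2\eta$.

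The constraint $Q_w(g)\le1$ implies $\|g\|\le100M$ and $m\|g\|_w^2\le1$. So (2) and (3) give
$$\inf_{w\in\mathcal W}\max_{x,y\in G}\big[\rho_w(x,y)-\Gamma(x)-\Gamma(y)\big]\le\gamma .$$
By lower semicontinuity, the infimum is attained at some design $w^\circ$. Thus
$$\rho_{w^\circ}(x,y)\le\Gamma(x)+\Gamma(y)+\gamma\qquad\text{for all }x,y\in G.\tag{11}$$
Let $L:=\{y\in G:\Gamma(y)\le\gamma\}$.

**Step 1: the minimizer meets its quota, except against $L$.** Let $E_t$ be the set of $y$ for which the estimate $\hat\theta(x^\circ,y)$ of round $t$ is inaccurate, and let $Z_t:=p_t(E_t)$. We claim that
$$\ell_t(x^\circ)\le p_t(L)+2Z_t.\tag{12}$$

Let $A_t:=\{y:R_{w^\circ}^{p_t}(x^\circ,y)<144\}$. Taking $w=w^\circ$ in the definition of the quota gives $b_{p_t}(x^\circ)\le p_t(A_t)$. For $y\in A_t\setminus L$, (11) gives
$$\rho_t(x^\circ,y)<12\rho_{w^\circ}(x^\circ,y)\le12(\Gamma(y)+\gamma)<24\,\Gamma(y).$$

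If $y\notin E_t$, then $\hat\theta(x^\circ,y)\le-\Gamma(y)+\rho_t(x^\circ,y)/48$. So $S_t(x^\circ,y)\ge0$, and $S_t(x^\circ,y)=1$ if also $y\in A_t\setminus L$. If $y\in E_t$, we still have $S_t(x^\circ,y)\ge-1$. Therefore $S_t(x^\circ,\cdot)\ge\mathbb 1_{A_t\setminus L}-2\cdot\mathbb 1_{E_t}$, and (12) follows.

**Step 2: the average weights put constant mass on $L$.** The matrix $S_t$ is antisymmetric, so Lemma 3 gives
$$\sum_xp_t(x)\ell_t(x)=\sum_xp_t(x)b_{p_t}(x)\ge1/12.$$
Apply the exponential-weights bound (Lemma 6) with $\lambda=1/54$, and then (12):
$$\frac T{12}\le\sum_t\ell_t(x^\circ)+54\log|G|+\frac T{48}\le Tq(L)+2\sum_tZ_t+54\log|G|+\frac T{48}.$$
By (8), the conditional mean of $Z_t$ given the past is at most $1/400$. By Lemma 7(a), $\sum_tZ_t\le T/200+\log(2/\delta)$ with probability at least $1-\delta/2$. On this event,
$$q(L)\ge\frac1{12}-\frac1{48}-\frac1{100}-\frac{54\log(2|G|/\delta)}T\ge\frac1{16}-\frac1{50}>\frac1{24}.$$

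**Step 3: selection.** By Lemma 7(b), all the medians are accurate except with probability $|G|^2\,10^{-T}\le\delta/2$. Assume that they are, and that $q(L)\ge1/24$. Then
$$\Gamma(x)-\Gamma(y)\le U(x,y)\le\Gamma(x)-\Gamma(y)+\rho_{w_q}(x,y)/24 .$$
Taking $A=L$ in the definition of $u$ gives $u(x)\ge\Gamma(x)-\gamma$ for every $x$.

By Lemma 2, some $x_0\in L$ satisfies $\sum_yq(y)R_{w^\circ}^q(x_0,y)\le24$. So every set $A$ with $q(A)\ge1/24$ contains a point $y$ with $R^q_{w^\circ}(x_0,y)\le24^2$. For this point, $\rho_{w_q}(x_0,y)\le24\rho_{w^\circ}(x_0,y)$, and (11) gives
$$U(x_0,y)\le\Gamma(x_0)-\Gamma(y)+\big(\Gamma(x_0)+\Gamma(y)+\gamma\big)\le3\gamma .$$
Hence $u(\hat x_n)\le u(x_0)\le3\gamma$, and so $\Gamma(\hat x_n)\le4\gamma$. This gives $\Delta_f(\hat x_n)\le4\gamma+\eta$, which is (5). Combining (5) with (4) gives (6). ∎

The proof used the observations only through (8), applied conditionally on the past.

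#### 5.2.1 Proof of Lemma 2

For $s\in(0,1)$, concavity gives $I_{(1-s)w_p+sw}\ge(1-s)I_{w_p}+sI_w$. By the optimality of $w_p$,
$$\sum_{x,y}p(x)p(y)\log\big(1+s(R_w^p(x,y)-1)\big)\le0 .$$
The diagonal terms vanish. Divide by $s$ and let $s\to0$. ∎

#### 5.2.2 Proof of Lemma 3

Write $\rho=\rho_{w_p}$, and assign an arbitrary design $w(x)\in\mathcal W$ to each $x\in G$. Call an ordered pair $(x,y)$ *short* if $R^p_{w(x)}(x,y)>36$. This means that $x\ne y$ and $\rho_{w(x)}(x,y)<\rho(x,y)/6$.

Draw $x,y,z$ independently from $p$. By exchangeability, with probability at least $1/3$,
$$\rho(y,z)\ge\max\{\rho(x,y),\rho(x,z)\}.$$
If this holds and both $(x,y)$ and $(x,z)$ are short, then the triangle inequality gives
$$\rho_{w(x)}(y,z)\le\rho_{w(x)}(x,y)+\rho_{w(x)}(x,z)<\rho(y,z)/3 .$$
Thus $R^p_{w(x)}(y,z)>9$. Conditionally on $x$, this last event has probability at most $1/9$, by Lemma 2 and Markov's inequality. Therefore
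$$\tfrac13\le\tfrac19+2\Pr[(x,y)\text{ is not short}].$$

So $(x,y)$ fails to be short with probability at least $1/9$. In that case $1-R^p_{w(x)}(x,y)/144\ge3/4$. Hence
$$\mathbb E\big(1-R^p_{w(x)}(x,y)/144\big)_+\ge1/12 .$$
Take the infimum over the designs $w(x)$. ∎

### 5.3 Proof of Theorem 2

We use two lemmas.

**Lemma 4.** *Let $m>0$, $\epsilon<\varepsilon_{2m}(f_0;M/2)$ and $r>\frac12\varepsilon_{m/4}(f_0;M)$. For every $v\in\mathcal W$ there is $g\in\mathcal F(M/2)$ such that*
$$m\|g\|_v^2\le1,\qquad D_{f_0}(g)>\epsilon,\qquad f_0\pm g\in\mathcal N(f_0,r).$$

*Proof.* By the condition on $r$, there is $w\in\mathcal W$ such that $D_{f_0}(2g)\le2r$ whenever $\|g\|\le M/2$ and $m\|g\|_w^2\le1$. Now apply the definition of $\varepsilon_{2m}(f_0;M/2)$ to the design $(v+w)/2$. This gives $g\in\mathcal F(M/2)$ with $D_{f_0}(g)>\epsilon$ and $m(\|g\|_v^2+\|g\|_w^2)\le1$. In particular $D_{f_0}(\pm2g)\le2r$. ∎

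**Lemma 5.** *For an algorithm with $n$ queries, let $v\in\mathcal W$ be the average of the laws of $x_1,\dots,x_n$ under $f_0$. For every $g\in V$, one of the two functions $f=f_0\pm g$ satisfies*
$$\Pr_f\big[\Delta_f(\hat x_n)\ge\tfrac12D_{f_0}(g)\big]\ge\tfrac14\exp(-n\|g\|_v^2).$$

*Proof.* For every $x$,
$$\Delta_{f_0+g}(x)+\Delta_{f_0-g}(x)=2\Delta_{f_0}(x)+D_{f_0}(g)\ge D_{f_0}(g).$$
So for one choice of sign, the event $E$ in the statement has $\Pr_{f_0}(E)\ge1/2$. By the chain rule, the divergence between the laws of the transcript is $\mathrm{KL}(\Pr_{f_0}\|\Pr_f)=\frac n2\|g\|_v^2$. By data processing, it is at least $\frac12\log(1/\Pr_f(E))-\log2$. Rearranging gives the claim. ∎

Theorem 2 is trivial if $\varepsilon_n^{\mathsf L}(f_0)=0$. Otherwise $\varepsilon_n^{\mathsf U}(f_0)\ge\varepsilon_n^{\mathsf L}(f_0)>0$. Since $m'\ge m$, monotonicity then gives $\varepsilon_n^{\mathsf U}(f_0)>\frac12\varepsilon_{m'/4}(f_0;M)$.

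Apply Lemma 4 with $m'$ in place of $m$, with $r=\varepsilon_n^{\mathsf U}(f_0)$ and $\epsilon=\frac23\varepsilon_n^{\mathsf L}(f_0)$, and with the design $v$ of Lemma 5. Both functions $f_0\pm g$ lie in $\mathcal F(M)\cap\mathcal N(f_0,r)$. By Lemma 5, under one of them the error is at least $\frac13\varepsilon_n^{\mathsf L}(f_0)$ with probability at least $\frac14e^{-n/m'}=\delta$. ∎

### 5.4 Proof of Theorem 3

Implicit constants depend only on $\alpha,d,M$. Write $\mathsf B(x,h)$ for the closed Euclidean ball, and put
$$\underline\alpha:=\min\alpha,\quad H:=H_f(\epsilon),\quad s_x:=|x-x^*|,\quad u_x:=\Delta_f(x)+\epsilon,\quad r_x:=h_x^{\alpha(x)}.$$
From the definitions, $\epsilon\le r_x\le1$ and $\psi_x(h_x)\le u_x$. The last inequality is an equality if $h_x<1$.

Since $\alpha$ is Lipschitz and $t\log t$ is bounded on bounded intervals,
$$t^{\alpha(z)}\asymp t^{\alpha(x)}\qquad\text{whenever }|z-x|\le2t\text{ and }0<t\le1+\sqrt d.\tag{13}$$

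**Upper bound.** On $\mathsf B(x,h_x)\cap\mathcal X$ we have $\mathfrak h\le2h_x$. By (13), the integrand of $H$ is $\gtrsim h_x^{-2\alpha(x)-d}$ on this set. In particular $H\gtrsim r_x^{-2}$ for every $x$.

Let $r_*:=\inf_xr_x$ and $h_*:=r_*^{1/\alpha(x^*)}$. Let $W$ be the measure on $\mathcal X$ with density
$$\mathfrak h(z)^{-2\alpha(z)-d}+r_*^{-2}h_*^{-d}\,\mathbb 1\big[|z-x^*|\le h_*\big].$$
Its mass is $\lesssim H$. Let $w$ be its normalization, and let $\lambda,\zeta\in(0,1)$ be constants chosen below. If $m\ge CH$ with $C$ large, then $m\|g\|_w^2\le1$ implies $\int g^2dW\le\zeta^2$. Fix such a $g$ with $\|g\|\le M$.

Let $(x,h)$ be either $(x,h_x)$ or $(x^*,h_*)$, and put $\Omega:=\mathsf B(x,\lambda h)\cap\mathcal X$. The mean of $g^2$ over $\Omega$ is $\lesssim\zeta^2\lambda^{-d}h^{2\alpha(x)}$. The set $\Omega$ is convex and contains a cube of side $\lambda h/(2\sqrt d)$. By (7) and the equivalence of norms on polynomials of degree at most $\kappa$,
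$$\sup_\Omega\big(|P_x|+\lambda h|\nabla P_x|\big)\lesssim\tau h^{\alpha(x)},\qquad\tau:=\zeta\lambda^{-d/2}+\lambda^{\underline\alpha}.\tag{14}$$
Since $g(x)=P_x(x)$ and $r_*\le r_x$, it follows that $|g(x)-g(x^*)|\lesssim\tau r_x$ for every $x$. There are three cases.

- In the rough case, $\tau r_x=\tau\,\psi_x(h_x)$.
- In the smooth case with $s_x\ge\lambda h_x$, we have $\tau r_x\le(\tau/\lambda)\,\psi_x(h_x)$.
- In the smooth case with $s_x<\lambda h_x$, we use (7) and the gradient bound in (14) instead:
$$|g(x)-g(x^*)|\lesssim\frac{\tau r_xs_x}{\lambda h_x}+s_x^{\alpha(x)}\lesssim\frac\tau\lambda\,\psi_x(h_x).$$

Choose $\lambda$ small and then $\zeta$ small. This makes $\tau$ as small as we like. In the smooth case it also makes $\tau/\lambda$ as small as we like, because $\underline\alpha>1$. We obtain $|g(x)-g(x^*)|\le\psi_x(h_x)\le\Delta_f(x)+\epsilon$ for all $x$. By (3), $D_f(g)\le2\epsilon$.

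**Lower bound.** Suppose that $\varepsilon_m(f;M)<\epsilon$. Then some measure $W=mw$ has the property that
$$\|g\|\le M\ \text{ and }\ D_f(g)\ge\epsilon\quad\Longrightarrow\quad\int g^2dW>1.\tag{15}$$
We must show that $H\lesssim m$. We first prove that, for a large constant $A>1$,
$$W(\mathsf B(x,Ah_x))\gtrsim r_x^{-2}\qquad\text{whenever }Ah_x\le1.\tag{16}$$

Let $R:=Ah_x$ and $g(z):=c_1MR^{\alpha(x)}\varphi((z-x)/R)$. We use two kinds of smooth profile $\varphi$, both supported in the unit ball:

- a *peak*, with $\varphi(0)=1$ and $\varphi(t)=0$ for $|t|\ge1/2$;
- a *ramp*, with $\varphi(t)=\langle\nu,t\rangle$ for $|t|\le1/2$, where $\nu$ is a unit vector.

By Lemma 8, we can fix $c_1=c_1(\alpha,d)$ so that $\|g\|\le M$ for all these profiles. Put $c_0:=c_1/2$. We check that $D_f(g)\ge\epsilon$ for a suitable profile when $A$ is large. Recall that $u_x=\psi_x(h_x)$, since $h_x<1$.

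*Smooth case, $s_x\ge R/2$.* The peak gives $|g(x)-g(x^*)|=c_1MA^{\alpha(x)}r_x\ge u_x$. By (3), $D_f(g)\ge\epsilon$.

*Smooth case, $s_x<R/2$.* The ramp in the direction $x^*-x$ gives
$$|g(x)-g(x^*)|=c_1MA^{\alpha(x)-1}h_x^{\alpha(x)-1}s_x\ge u_x .$$
Again $D_f(g)\ge\epsilon$.

*Rough case.* Take the peak and a point $y\in\mathcal X$ with $|y-x|=R/2$. Since $\kappa=0$ and $\|f\|\le c_0M$, we have $\Delta_f(y)\le\Delta_f(x)+c_0MR^{\alpha(x)}$. So
$$D_f(g)\ge c_0MA^{\alpha(x)}u_x-2\Delta_f(x)\ge2\epsilon .$$

In each case $g$ is supported in $\mathsf B(x,R)$ and $\sup|g|\lesssim r_x$. So (15) gives (16).

It remains to add up the bounds (16). Among the points with $Ah_x\le1$, select $x_1,x_2,\dots$ greedily. Call a point eligible if its ball $\mathsf B(x,Ah_x)$ is disjoint from the balls already selected. At each step take an eligible point whose $h_x$ is at most twice the infimum over eligible points. The radii are bounded below, so the process stops. By (16) and disjointness, $\sum_ir_{x_i}^{-2}\lesssim m$.

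Let $Ah_x\le1$, and let $x_i$ be the first selected point whose ball meets that of $x$. Then $h_{x_i}\le2h_x$ and $|x-x_i|\le3Ah_x$. So $h_{x_i}+|z-x_i|\lesssim h_x+|z-x|$ for all $z$. Hence
$$\mathfrak h(z)\gtrsim\min\Big\{1,\ \min_i\big(h_{x_i}+|z-x_i|\big)\Big\}.$$
Using (13),
$$H\lesssim1+\sum_i\int_{\mathbb R^d}\big(h_{x_i}+|z-x_i|\big)^{-2\alpha(x_i)-d}dz\lesssim1+\sum_ir_{x_i}^{-2}\lesssim m .\qquad∎$$

### 5.5 Proof of Theorem 4

**Part (a).** We run $J$ copies of Algorithm 1 on the same queries, drawing the coordinates independently from the designs $w_1,\dots,w_J$ of the copies. Each copy sees the other components as extra noise. We first reduce this noise by subtracting a pilot estimate.

*Estimation with a pilot.* Suppose we know bounded functions $\tilde f_j$ with $\sum_j\operatorname{osc}(f_j-\tilde f_j)^2\le v$, where $v\ge1$. Subtract $\sum_j\tilde f_j(X_j)$ from each response, and call the result $Y$. Since the coordinates are independent,
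$$\mathbb E[(Y-\mathbb EY)^2\mid X_j]\le1+v .$$

Fix $j$ and a pair $x,y\in G$. Let $\rho=\rho_{w_j}(x,y)$, and take $a$ from (9) for the design $w_j$. Applying (9) to $g\equiv1$ shows that $\int a\,dw_j=0$. Average
$$a(X_j)(Y-Y')+\int a\tilde f_j\,dw_j$$
over $k:=\lceil16\cdot10^6m\rceil$ pairs of queries. The mean is $\int af_j\,dw_j$. As in (10), the variance is at most $2m\rho^2(1+v)/k\le v\rho^2/(4\cdot10^6)$. So (8) holds for $f_j$, with tolerance $\sqrt v\,\rho/48$ in place of $\rho/48$.

*Building the pilot.* Start with $\tilde f_j=0$ and $v=2^K\ge JB^2$. Put $\omega:=\varepsilon_m(0;100M)$. As in the derivation of (11), some design $w$ has $\rho_w(x,y)\le\omega$ for all $x,y\in G$. Use this design in every coordinate for $T$ batches, and take medians $\tilde\theta_j$. Fix $z\in G$, and replace $\tilde f_j$ by $\tilde\theta_j(\pi(\cdot),z)$.

By Lemma 7(b), except with probability $J|G|^2\,10^{-T}$, every new residual has oscillation at most $\sqrt v\,\omega/24+2\eta$. The squares of these oscillations sum to at most
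$$Jv\omega^2/288+8J\eta^2\le v/288+1/4\le v/2 .$$
So each such round halves $v$, and after $K$ rounds $v=1$.

*Optimization.* With $v=1$, (8) holds for every copy, conditionally on the past. Take $T$ as in Algorithm 1, with $\delta/(2JK)$ in place of $\delta$. The proof of Theorem 1 applies to each copy. Since $\Delta_f(x)=\sum_j\Delta_{f_j}(x_j)$, a union bound over the pilot rounds and the copies gives the claim. The number of queries is $2kT(K+2)$.

**Part (b).** Fix $j$ and $\epsilon_j<\varepsilon_{2n}(f_{0,j};M/2)$. Apply Lemma 4 with $m=n$ to each design $v$, and call the resulting perturbation $g_v$. The sets $\{w:n\|g_v\|_w^2<2\}$ are weakly open and cover $\mathcal W$. Choose a finite subcover, and let $\mathcal P_j$ be the corresponding finite family of functions $f_{0,j}\pm g_v$.

By Lemma 5, every algorithm with $n$ queries on $\mathcal X$ has expected error at least $\epsilon_j/60$ at some member of $\mathcal P_j$, because $8e^2<60$. The risk vectors of randomized algorithms form a convex subset of $\mathbb R^{\mathcal P_j}$. This set is disjoint from the open orthant in which all coordinates are below $\epsilon_j/60$. A separating hyperplane gives a prior on $\mathcal P_j$ under which every algorithm has Bayes risk at least $\epsilon_j/60$.

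Draw the components independently from these priors. Conditionally on the components other than $f_j$, an algorithm for the sum is a randomized algorithm for $f_j$ with $n$ queries. So $\mathbb E\,\Delta_{f_j}(\hat x_{n,j})\ge\epsilon_j/60$. Sum over $j$ and let each $\epsilon_j$ increase to its limit. ∎

## 6 Conclusion

The local difficulty of noisy optimization over a convex symmetric class is described by the modulus (2), and one algorithm attains it at all functions simultaneously. Some questions remain. We have not optimized the constants, and we do not know the smallest admissible factor in the radius of a general class. At constant confidence our bounds leave a factor $\log|G|$ in the sample size, which is necessary for some classes, and we have not determined for which. Theorem 4(a) limits the number of components. Finally, the convex programs range over the whole grid, so the algorithm is not computationally efficient in high dimension.

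## Appendix A. Some Standard Inequalities

**Lemma 6** (exponential weights; [23, Theorem 2.2], rescaled). *Let $\ell_1,\dots,\ell_T:G\to[-1,2]$ be arbitrary and let $\lambda>0$. Let $p_1$ be uniform and $p_{t+1}\propto p_te^{-\lambda\ell_t}$. Then for every $x\in G$,*
$$\sum_t\sum_yp_t(y)\ell_t(y)\le\sum_t\ell_t(x)+\frac{\log|G|}\lambda+\frac{9\lambda T}8 .$$

**Lemma 7.** *Let $Z_1,\dots,Z_T\in[0,1]$ be adapted random variables whose conditional means given the past are at most $1/400$.*

*(a) For every $s>0$, $\ \Pr[\sum_tZ_t>T/200+s]\le e^{-s}$.*

*(b) If $Z_t\in\{0,1\}$, then $\Pr[\sum_tZ_t\ge T/2]\le10^{-T}$.*

*Proof.* Since $e^z\le1+2z$ on $[0,1]$, we have $\mathbb E\exp(\sum_tZ_t)\le e^{T/200}$. Markov's inequality gives (a). For (b), a union bound over subsets of indices gives $2^T400^{-T/2}=10^{-T}$. ∎

## Appendix B. Additional Proofs

**Lemma 8.** *In the setting of Section 3.4, let $\varphi\in C^{\kappa+1}(\mathbb R^d)$ be supported in the unit ball. For $x\in\mathcal X$ and $0<R\le1$, the function $g(z)=R^{\alpha(x)}\varphi((z-x)/R)$ satisfies $\|g\|\le C(\alpha,d)\|\varphi\|_{C^{\kappa+1}}$.*

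*Proof.* Normalize $\|\varphi\|_{C^{\kappa+1}}=1$. The oscillation of $g$ is at most $2$. We check (7) at a point $y$.

Suppose that $|y-x|\le2R$. Let $P_y$ be the Taylor polynomial of $g$ at $y$ of degree $i=\lceil\alpha(y)\rceil-1$. With $t=|z-y|/R$,
$$|g(z)-P_y(z)|\lesssim R^{\alpha(x)}\min\{t^{i+1},1+t^i\}\lesssim R^{\alpha(x)}t^{\alpha(y)}.$$
By (13), this is $\lesssim|z-y|^{\alpha(y)}$.

Suppose that $|y-x|>2R$. Take $P_y=0$. If $g(z)\ne0$, then $t=|z-y|$ satisfies $t\ge R$ and $|y-x|\le2t$. By (13), $|g(z)|\le t^{\alpha(x)}\lesssim t^{\alpha(y)}$. ∎

*Proof of Proposition 1.* We use the notation of Section 5.4.

(a) We have $\epsilon\le\mathfrak h^\alpha\le1$. Split $\mathcal X$ into the shells $\{r/2\le\mathfrak h^\alpha<r\}$, with $r=2^i\epsilon$. The shell with $r>1$ contributes $O(1)$ to the integral.

If $r\le1$, each point of the shell is within $r^{1/\alpha}$ of a point $x$ with $h_x^\alpha<r$. Then $h_x<1$, so $\Delta_f(x)\le\psi_x(h_x)<r$. The shell therefore has volume $\lesssim r^{d/\alpha}N(L_f(r),r^{1/\alpha})$. The integrand on it is $\lesssim r^{-2-d/\alpha}$.

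(b) Let $p\ge\alpha$. Since $N(L_f(r),r^{1/\alpha})\lesssim\prod_j\max\{1,r^{1/p_j-1/\alpha}\}$, part (a) gives the upper bound.

For the lower bound, take a box in $\mathcal X$ with corner $x^*$ and sides $\frac12\epsilon^{1/p_j}$. Cut its longest side in two and keep the half of the box away from $x^*$. On this half, $u_x\lesssim\epsilon$ and $s_x\gtrsim\epsilon^{1/p}\ge\epsilon^{1/\alpha}$, so $h_x\lesssim\epsilon^{1/\alpha}$. Hence $\mathfrak h\lesssim\epsilon^{1/\alpha}$ on its $\epsilon^{1/\alpha}$-neighborhood in $\mathcal X$. That neighborhood has volume $\gtrsim\prod_j\max\{\epsilon^{1/p_j},\epsilon^{1/\alpha}\}$, which gives the lower bound.

Now let $1<p<\alpha$, and put $h_0:=\epsilon^{(p-1)/(p(\alpha-1))}\ge\epsilon^{1/\alpha}$. For $x\ne x^*$,
$$h_x=\min\Big\{1,\ \max\big\{u_x^{1/\alpha},(u_x/s_x)^{1/(\alpha-1)}\big\}\Big\},\qquad \frac{u_x}{s_x}\gtrsim s_x^{p-1}+\frac\epsilon{s_x}\gtrsim s_x^{\alpha-1}+h_0^{\alpha-1}.$$
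Also $h_{x^*}=1$. So $h_x\gtrsim s_x+h_0$ for all $x$, and $\mathfrak h(z)\gtrsim h_0+|z-x^*|$. Integrating gives $H\lesssim h_0^{-2\alpha}$.

Conversely, take $x$ at distance $\frac12\epsilon^{1/p}$ from $x^*$ along an axis with $p_j=p$. Then $h_x\lesssim h_0$, and $H\gtrsim r_x^{-2}\gtrsim h_0^{-2\alpha}$. ∎

## References

[1] Y. Wang, S. Balakrishnan and A. Singh. Optimization of smooth functions with noisy observations: local minimax rates. arXiv:1803.08586, 2018.

[2] B. T. Polyak and A. B. Tsybakov. Optimal order of accuracy of search algorithms in stochastic optimization. *Problems of Information Transmission*, 1990.

[3] D. L. Donoho and R. C. Liu. Geometrizing rates of convergence, II and III. *Annals of Statistics*, 1991.

[4] D. L. Donoho. Statistical estimation and optimal recovery. *Annals of Statistics*, 1994.

[5] Y. Zhu, S. Chatterjee, J. Duchi and J. Lafferty. Local minimax complexity of stochastic convex optimization. arXiv:1605.07596, 2016.

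[6] T. T. Cai, R. Chen and Y. Zhu. Estimation and inference for minimizer and minimum of convex functions: optimality, adaptivity and uncertainty principles. arXiv:2305.00164, 2023.

[7] H. Yang and M. Yuan. Geometry, local minimax risk, and the limits of sample average approximation in linear stochastic optimization. arXiv:2611.25007, 2026.

[8] A. Garivier and E. Kaufmann. Optimal best arm identification with fixed confidence. *COLT*, 2016.

[9] R. Degenne and W. M. Koolen. Pure exploration with multiple correct answers. *NeurIPS*, 2019.

[10] M. Soare, A. Lazaric and R. Munos. Best-arm identification in linear bandits. arXiv:1409.6110, 2014.

[11] T. Fiez, L. Jain, K. Jamieson and L. Ratliff. Sequential experimental design for transductive linear bandits. arXiv:1906.08399, 2019.

[12] R. Camilleri, J. Katz-Samuels and K. Jamieson. High-dimensional experimental design and kernel bandits. arXiv:2105.05806, 2021.

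[13] S. Shekhar and T. Javidi. Instance dependent regret analysis of kernelized bandits. *ICML*, 2022.

[14] C. Ma and J. Scarlett. A general $\widetilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082, 2026.

[15] D. J. Foster, S. M. Kakade, J. Qian and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.

[16] A. Wagenmaker and D. J. Foster. Instance-optimality in interactive decision making: toward a non-asymptotic theory. *COLT*, 2023.

[17] F. Bachoc, T. Cesari and S. Gerchinovitz. Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates. *NeurIPS*, 2021.

[18] É. de Montbrun and S. Gerchinovitz. Certified multifidelity zeroth-order optimization. *SIAM/ASA Journal on Uncertainty Quantification*, 2024.

[19] R. Zhao. The instance-dependent price of certified Lipschitz optimization. arXiv:2612.00986, 2026.

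[20] S. Minsker. Estimation of extreme values and associated level sets of a regression function via selective sampling. *COLT*, 2013.

[21] A. Akhavan and A. B. Tsybakov. Gradient-free stochastic optimization for additive models. arXiv:2503.02131, 2025.

[22] F. Kelly. Charging and rate control for elastic traffic. *European Transactions on Telecommunications*, 1997.

[23] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
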